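# A Self-Tuning One-Hop Protocol for Finite-Time Tracking of Time-Varying Strongly Convex Programs over a Graph

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study time-varying programs with a strongly convex cost and convex constraints, both coupled along the edges of a static, connected, undirected graph. We assume that the data are locally Lipschitz with polynomially growing constants, that the optimal primal-dual trajectory is bounded, and that the constraints nearly active along it are uniformly linearly independent. We give a continuous-time protocol that tracks this trajectory exactly after a finite time. It uses only 1-hop information and needs no time derivative of the data and no problem constant. Its gains stop changing after finitely many updates. The total time spent away from the optimum is bounded in terms of the initial gains alone, so it can be prescribed. If a common initial gain exceeds a data-dependent threshold, the same bound holds for the settling time. For a constant constraint matrix of full row rank and globally Lipschitz data, we also give an explicit constant gain that does not involve the number of agents.**

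***Index Terms*—Distributed Time-Varying Optimization, Finite-Time Tracking, Adaptive Gains, Nonsmooth Analysis.**

## I. Introduction

In flow control, power management and robot coordination, costs and constraints couple neighboring agents and change while the system operates. The agents must then follow a moving optimizer, although none of them knows the whole problem or how fast it changes. In this paper we show that, for regular strongly convex programs, it is enough to move each variable against the sign of its own Karush-Kuhn-Tucker (KKT) residual, at a speed tuned by a local rule. We first derive global error bounds for the frozen-time problem and then use them in a nonsmooth Lyapunov analysis.

Let us begin with distributed methods whose guarantees are asymptotic. Sun, Xu and Ren [2] treat time-varying constraints on a common decision variable with a Hessian-based law. Jiang, Wu and Wang [3] use adaptive gains for problems without constraints other than consensus. Yong and Pati [4] treat separable costs with time-varying coupled linear constraints. They reach a neighborhood of the optimum and list finite-time and exact tracking as future work.

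Finite-time results exist for consensus and equality-constrained resource allocation problems [5], [6]. Tan et al. [7] obtain one for slowly varying quadratic programs with separable costs, by solving a local program at every instant. The work closest to ours is by Santilli, Furchì, Oliva and Gasparri [1]. Their Theorem 4 gives finite-time tracking for

$$\min_x\ \tfrac12x^TQx+\varphi(t)^Tx\quad\text{s.t.}\quad Ax\ge b(t),\tag{1}$$

with constant $Q\succ A^TA$ and constant $A$ of full row rank. Their protocol uses 2-hop information. Its gain is computed from the number of agents, bounds on $\dot\varphi$ and $\dot b$, and global spectral quantities. They leave open the case of time-varying matrices and the removal of this global knowledge. Table I summarizes the comparison.

| | Cost | Coupled constraints | Exact in finite time | Local operation | Tuning needs problem constants |
|---|---|---|---|---|---|
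| [4] | separable | linear | no | 1-hop, solves a program | yes |
| [7] | separable, quadratic | linear | yes | 1-hop, solves a program | yes |
| [1] | coupled, constant Hessian | linear, constant full-rank matrix | yes | 2-hop | yes |
| This paper | coupled, strongly convex | convex, independent at the optimum | yes | 1-hop | no |

TABLE I: Tracking with coupled inequality constraints. Unlike our protocol, those of [4], [7] preserve feasibility during transients and allow network-wide constraints.

We answer both questions of [1]. Under Assumptions 1–4 below, which are weaker than those of [1], the improvements are as follows:

a) The cost need not be quadratic, the inequality constraints need not be linear, and their Hessians and Jacobians may vary in time.

b) Linear independence is required only of constraints that are nearly active at the optimum. Two-sided bounds and more constraints than variables are therefore allowed.

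c) Only 1-hop information is used, without an observer.

d) No problem constant has to be known, and the gains remain bounded.

e) The total duration of inexact tracking can be prescribed, independently of the data and the initial state. With a large enough common initial gain, convergence takes place in fixed time.

Several ingredients have antecedents. Signed gradient flows are studied by Cortés [8], and the KKT residual and its 1-norm are used in [1]. Miyaoka, Urata and Inoue [9] put a sign in the primal equation only and prove asymptotic convergence for static separable quadratic programs. Lemma 2 is a 1-norm counterpart of the decrease of the residual along monotone flows [10], [11]. Combining a squared residual with the Lagrangian recalls exact augmented Lagrangians [12]. Raising a gain whenever a test fails is the principle of switching adaptive control [13].

## II. Notation and Preliminaries

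The graph $\mathcal G$ has nodes $1,\dots,n$, and $\mathcal N_i$ is the set of neighbors of $i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. For a matrix these denote the induced norms, so $\|A\|_1=\max_i\sum_j|A_{ji}|$. We set $\mathrm{SIGN}(r)=\{r/|r|\}$ for $r\ne0$ and $\mathrm{SIGN}(0)=[-1,1]$.

A solution of a differential inclusion is an absolutely continuous function that satisfies it almost everywhere (a.e.). If the right-hand side is bounded and upper semicontinuous, with nonempty compact convex values, solutions exist for all forward time [14]. Our results hold for all solutions, and hence for all Filippov solutions of the corresponding sign equations.

We repeatedly use a standard fact: *if two Lipschitz functions of time agree on a measurable set, then their derivatives agree a.e. on that set.*

Our Lyapunov functions may jump. We therefore write $\dot W\preceq r$ to mean that $W(t_2)-W(t_1)\le\int_{t_1}^{t_2}r\,dt$ for all $t_1\le t_2$ in the interval considered.

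**Lemma 1:** Let $W\ge0$ satisfy $\dot W\preceq-\beta\min\{\sqrt W,1\}$, where $\beta\ge0$ is locally integrable. Then $W$ is nonincreasing, and $W(t_2)=0$ whenever $\int_{t_1}^{t_2}\beta\,dt\ge2(1+W(t_1))$.

*Proof:* Monotonicity is immediate. Suppose $W(t_2)>0$. Then $Y=W+2\sqrt W$ is positive and nonincreasing on $[t_1,t_2]$, and $\dot Y=(1+W^{-1/2})\dot W\le-\beta$ a.e. A nonincreasing function satisfies $Y(t_2)-Y(t_1)\le\int_{t_1}^{t_2}\dot Y\,dt$. Hence $\int_{t_1}^{t_2}\beta\,dt<Y(t_1)\le2(1+W(t_1))$. ∎

## III. Problem Statement

**Problem 1:** For each $t\ge0$, solve

$$\min_{x\in\mathbb R^n}f(x,t)\quad\text{s.t.}\quad s_j(x,t)\ge0\ \ (j\in\mathcal I),\qquad s_j(x,t)=0\ \ (j\in\mathcal J),$$

where $\mathcal I$ and $\mathcal J$ partition $\{1,\dots,m\}$.

Agent $i$ holds $x_i$ and the multipliers $\zeta_j$ for $j\in\mathcal H_i$. The sets $\mathcal H_i$ also partition $\{1,\dots,m\}$, and some may be empty. Let $z=(x,\zeta)$ and $\mathcal Z=\{z:\zeta_j\ge0\text{ for }j\in\mathcal I\}$. With $A(x,t)$ the Jacobian of $s(\cdot,t)$, define

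$$\mathcal L=f-\zeta^Ts,\qquad g=\nabla_x\mathcal L=\nabla_xf-A^T\zeta,\qquad G=(g,s).$$

**Problem 2:** Design a distributed protocol such that, from every $z(0)\in\mathcal Z$, the state $z(t)$ equals the KKT point $z^*(t)$ of Problem 1 for all sufficiently large $t$.

The condition $z(0)\in\mathcal Z$ is local. For instance, it holds if $\zeta(0)=0$.

**Assumption 1:** The graph $\mathcal G$ is static, undirected and connected. Agent $i$ can evaluate the current values of $g_i$ and of $s_j$, $j\in\mathcal H_i$, from its own variables and those of its neighbors.

**Assumption 2:** The functions $f(\cdot,t)$ and $s_j(\cdot,t)$ are continuously differentiable. For some $\mu>0$ and all $t$, the cost is $\mu$-strongly convex, $s_j(\cdot,t)$ is concave for $j\in\mathcal I$, and $s_j(\cdot,t)$ is affine for $j\in\mathcal J$.

**Assumption 3:** We have $\sup_t\|G(0,t)\|<\infty$. There are $\kappa>0$ and $q\ge0$ such that

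$$\|G(z,t)-G(z',t')\|\le\kappa R^q\big(\|z-z'\|+|t-t'|\big)$$

for all $t,t'\ge0$, all $R\ge1$ and all $\|z\|,\|z'\|\le R$.

**Assumption 4:** A KKT point $z^*(t)$ exists for every $t$, and $R_*=\sup_t\|z^*(t)\|<\infty$. There are $\sigma,\delta>0$ such that $\|A(x^*(t),t)^Ty\|\ge\sigma\|y\|$ for all $t$ and all $y$ supported on $\{j:s_j(x^*(t),t)\le\delta\}$.

**Remark 1:** The setting of [1] satisfies these assumptions with $q=0$. They hold with $q=1$ if the graph-sparse matrices in (1) also vary, provided that all data are bounded and Lipschitz, $Q(t)-\mu I$ is positive semidefinite, and $\|A(t)^Ty\|\ge\sigma\|y\|$ for all $y$. Indeed, the bounded point $A^T(AA^T)^{-1}b$ is feasible, so $x^*$ is bounded. The identity $A^T\zeta^*=Qx^*+\varphi$ then bounds $\zeta^*$.

**Example 1 (Motivational Example):** Suppose that the agents follow references $r_i(t)$, penalize disagreement, and respect capacity limits:

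$$\min_x\ \tfrac12\sum_i(x_i-r_i(t))^2+\sum_i\sum_{l\in\mathcal N_i}c_{il}(t)(x_i-x_l)^4\quad\text{s.t.}\quad \underline b_i(t)\le x_i\le\overline b_i(t).$$

Let all signals be bounded and Lipschitz, with $c_{il}\ge0$ and $\overline b_i-\underline b_i>2\delta$. At most one bound per agent has slack at most $\delta$, so Assumptions 2–4 hold with $q=3$ and $\sigma=1$. Neither the cost nor the $2n$ constraints fit the setting of [1].

From now on, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $n$, $m$ and the constants in Assumptions 2–4. The value of $C$ may change between occurrences.

## IV. Frozen-Time Global Optimal Solution

As in [1], we write the KKT conditions as $h(z,t)=0$, where $h=(g,w)$ and

$$w_j=\min\{\zeta_j,s_j\}\ \ (j\in\mathcal I),\qquad w_j=s_j\ \ (j\in\mathcal J).$$

The analysis needs a different, discontinuous residual. For $z\in\mathcal Z$, let

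$$v_j=\begin{cases}\min\{0,s_j\}&\text{if }j\in\mathcal I\text{ and }\zeta_j=0,\\ s_j&\text{otherwise.}\end{cases}$$

The numbers $v_j$ and $w_j$ have the same sign and vanish together. Define

$$V=\|g\|_1+\|v\|_1,\qquad\Phi=\mathcal L(z^*(t),t)-\mathcal L(z,t),\qquad U=\frac3\mu V^2+\Phi,$$

and write $e=(e_x,e_\zeta)=z-z^*(t)$.

**Theorem 1:** Under Assumptions 2–4, the following hold for all $t\ge0$ and $z\in\mathcal Z$.

1. $V\ge c\min\{\|e\|,1\}$. In particular, the KKT point is unique.
2. $0\le U\le3V^2/\mu+V\|e\|$, and $U=0$ if and only if $e=0$.
3. $V\ge c\min\{\sqrt U,1\}$ and $\|e\|\le C(1+U)$.

Moreover, $z^*(\cdot)$ is Lipschitz.

*Proof:* Fix $t$ and omit it. Let $s^*=s(x^*)$ and $A_*=A(x^*)$. The dual gap

$$D(\zeta)=\mathcal L(z^*)-\min_x\mathcal L(x,\zeta)$$

is convex on the cone of admissible multipliers and vanishes at $\zeta^*$.

Suppose first that $\|e_\zeta\|\le1$. The KKT conditions give $\mathcal L(x^*,\zeta)=\mathcal L(z^*)-\zeta^Ts^*$ and $g(x^*,\zeta)=-A_*^Te_\zeta$. Put $\Lambda=\kappa(R_*+2)^q$. Then $\|A_*\|\le\Lambda$, and $g(\cdot,\zeta)$ is $\Lambda$-Lipschitz on the unit ball around $x^*$. Evaluating $\mathcal L(\cdot,\zeta)$ at $x^*+A_*^Te_\zeta/\Lambda$ gives

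$$D(\zeta)\ge\zeta^Ts^*+\frac{\|A_*^Te_\zeta\|^2}{2\Lambda}.$$

Split $e_\zeta=y_1+y_2$, with $y_1$ supported on $\{j:s_j^*\le\delta\}$ and $y_2$ on the complement, where $\zeta^*$ vanishes. Then

$$\zeta^Ts^*\ge\delta\|y_2\|_1\ge\delta\|y_2\|^2,\qquad\sigma\|y_1\|\le\|A_*^Te_\zeta\|+\Lambda\|y_2\|.$$

Hence $D\ge c_0\|e_\zeta\|^2$. By convexity along segments starting at $\zeta^*$, every admissible $\zeta$ satisfies

$$D(\zeta)\ge c_0\min\{\|e_\zeta\|^2,\|e_\zeta\|\}.\tag{2}$$

Next, we claim that

$$D-\frac{V^2}{2\mu}\le\Phi\le V\|e\|-\frac\mu2\|e_x\|^2.\tag{3}$$

The function $\mathcal L(\cdot,\zeta)$ is $\mu$-strongly convex, so it exceeds its minimum by at most $\|g\|^2/(2\mu)$. This gives the left inequality. For the right one, $\mathcal L(z^*)\le\mathcal L(x,\zeta^*)-\frac\mu2\|e_x\|^2$ and

$$\mathcal L(x,\zeta^*)-\mathcal L(x,\zeta)=s^Te_\zeta\le v^Te_\zeta.$$

The last step holds because $s_j\ne v_j$ only if $j\in\mathcal I$ and $\zeta_j=0<s_j$. In that case $v_j=0$ and $(e_\zeta)_j\le0$.

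One of $\|e_x\|$ and $\|e_\zeta\|$ is at least $\|e\|/2$. Thus (2) and (3) imply

$$c_1\min\{\|e\|^2,\|e\|\}\le V\|e\|+\frac{V^2}{2\mu}.$$

If $V\ge\|e\|$, statement 1 is clear. Otherwise, it follows by using $V^2\le V\|e\|$ and dividing by $\|e\|$.

By (3),

$$\frac{5V^2}{2\mu}+D\le U\le\frac{3V^2}\mu+V\|e\|.$$

Together with statement 1, this proves statement 2. It also gives $U\le CV^2$ when $\|e\|\le1$, while $V\ge c$ when $\|e\|>1$. After decreasing $c$, the first part of statement 3 follows.

For the second part, the lower bound on $U$ and (2) give $V\le C\sqrt U$ and $\|e_\zeta\|\le1+U/c_0$. By (3) and Young's inequality, $\|e_x\|^2\le C(V^2+V\|e_\zeta\|)$. Hence $\|e\|\le C(1+U)$.

Finally, at fixed $\zeta$ each $v_j$ is a 1-Lipschitz function of $s_j$. Since $V(z^*(t'),t')=0$, Assumption 3 yields $V(z^*(t'),t)\le C|t-t'|$. Statement 1 then gives $\|z^*(t')-z^*(t)\|\le C|t-t'|$ for small $|t-t'|$, and therefore for all $t,t'$. ∎

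## V. Distributed Optimization Algorithm Design

Agent $i$ runs

$$\dot x_i\in-\alpha_i\,\mathrm{SIGN}(g_i),\qquad\dot\zeta_j\in-\alpha_i\,\mathrm{SIGN}(w_j)\quad(j\in\mathcal H_i).\tag{4}$$

In [1], the vector of signs is multiplied by a transposed Jacobian of $h$, which is what makes 2-hop information necessary. No such factor appears in (4).

The gain $\alpha_i$ is an integer, with $\alpha_i(0)\ge2$. Fix a common exponent $p\in(1,2]$. The choice $p=2$ will be valid for every problem satisfying our assumptions. Each agent has a clock

$$\dot\theta_i=\hat\alpha_i^{\,p},\qquad\theta_i(0)=0,\qquad\hat\alpha_i=\max\{\alpha_l:l\in\mathcal N_i\cup\{i\}\}.\tag{5}$$

The agent *ticks* when $\theta_i$ reaches 1. Its ticks divide time into half-open *windows*, the first of which starts at 0. A window is *flagged* if $g_i$ or some $w_j$, $j\in\mathcal H_i$, is nonzero at some time in it. At a tick, the agent sets

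$$\theta_i\leftarrow0,\qquad\alpha_i\leftarrow\max\{\alpha_i+a_i,\ \hat\alpha_i\},\tag{6}$$

where $a_i=1$ if the window just ended is flagged and $a_i=0$ otherwise. Simultaneous ticks use the values before the update, and all signals are right-continuous.

Thus agent $i$ needs only:

i) the current values of its own residuals, available by Assumption 1;

ii) the gains of its neighbors, which need to be sent only initially and when they change.

The gains are constant between ticks, so solutions can be constructed tick by tick on a maximal interval $[0,\bar t)$. Let $\bar\alpha(t)=\max_i\alpha_i(t)$. If $\bar\alpha$ is bounded, the window lengths are bounded below, and $\bar t=\infty$.

### A. Convergence Analysis

Along a solution of (4), write $\dot x_i=-\alpha_i\eta_i$ and $\dot\zeta_j=-\alpha_i\eta_{n+j}$ for $j\in\mathcal H_i$. Let $\dot G$ be the derivative of the locally Lipschitz function $t\mapsto G(z(t),t)$. The next two lemmas hold for arbitrary positive gains with finitely many changes on each compact interval.

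**Lemma 2:** Let $G$ be locally Lipschitz and $z(0)\in\mathcal Z$. Then $z(t)$ stays in $\mathcal Z$, and

$$\eta_ig_i=|g_i|,\qquad\eta_{n+j}s_j=|v_j|\quad\text{a.e.},\tag{7}$$

$$\dot V\preceq\eta^T\dot G,\qquad\tfrac{d}{dt}V^2\preceq2V\eta^T\dot G.\tag{8}$$

*Proof:* If $j\in\mathcal I$ and $\zeta_j<0$, then $w_j<0$ and $\dot\zeta_j>0$. Hence $\mathcal Z$ is invariant. The identities (7) follow from (4), except where $j\in\mathcal I$ and $\zeta_j=0<s_j$. On that set $v_j=0$, and $\eta_{n+j}=0$ a.e. because $\dot\zeta_j=0$ a.e.

To prove (8), fix a compact interval and define the Lipschitz function

$$V_\lambda=\|g\|_1+\sum_{j\in\mathcal J}|s_j|+\sum_{j\in\mathcal I}\big|\min\{\lambda\zeta_j,s_j\}\big|.$$

Take $\lambda$ so large that $\lambda\alpha_i\ge|\dot s_j|$ a.e. for all $i,j$. The terms $|g_i|$ and $|s_j|$, $j\in\mathcal J$, have derivatives $\eta_i\dot g_i$ and $\eta_{n+j}\dot s_j$ a.e. For the term with $j\in\mathcal I\cap\mathcal H_i$ there are three cases, in which the derivatives are understood a.e.

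- If $s_j\le\lambda\zeta_j$, the term equals $|s_j|$. Either $s_j=0$ and $\dot s_j=0$, or $\eta_{n+j}$ is the sign of $s_j$. The derivative is $\eta_{n+j}\dot s_j$.
- If $s_j>\lambda\zeta_j=0$, both the derivative and $\eta_{n+j}$ vanish.
- If $s_j>\lambda\zeta_j>0$, then $\eta_{n+j}=1$ and the derivative is $-\lambda\alpha_i\le\dot s_j$.

Thus $\dot V_\lambda\le\eta^T\dot G$ and $\frac{d}{dt}V_\lambda^2\le2V_\lambda\eta^T\dot G$ a.e. As $\lambda\to\infty$, we have $V_\lambda\to V$ at every time, with $0\le V_\lambda\le\|G\|_1$. Integration and dominated convergence give (8). ∎

The resulting bound on $V$ dissipates only through the primal velocity. The term $\Phi$ in $U$ supplies the missing dissipation in the multipliers.

**Lemma 3:** Let Assumptions 2–4 hold, let $z(0)\in\mathcal Z$, and put $R(t)=1+R_*+\|z(t)\|$. There are constants $C_1\ge2$ and $C_2$ with the following property. Suppose that, throughout an interval, all gains lie in $[\bar\alpha-\Delta,\bar\alpha]$ and

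$$\bar\alpha\ge C_1R^q(R+\Delta).\tag{9}$$

Then $U$ is nonincreasing on that interval. For $t_1\le t_2$ in it, $U(t_2)=0$ whenever $\int_{t_1}^{t_2}\bar\alpha\,dt\ge C_2(1+U(t_1))$.

*Proof:* For $z,z'\in\mathcal Z$, adding the strong convexity inequalities for $\mathcal L(\cdot,\zeta,t)$ and $\mathcal L(\cdot,\zeta',t)$ gives

$$(z-z')^T\big(G(z,t)-G(z',t)\big)\ge\mu\|x-x'\|^2.$$

Taking difference quotients along the solution and using Assumption 3, we obtain a.e.

$$\dot z^T\dot G\ge\mu\|\dot x\|^2-\kappa R^q\|\dot z\|,\qquad\|\dot G\|\le\kappa R^q(\|\dot z\|+1).$$

Write $\dot z=-\bar\alpha\eta+d$, where each entry of $d$ has modulus at most $\Delta$. Since $\|\dot z\|\le\sqrt{n+m}\,\bar\alpha$ and $\bar\alpha\ge1$,

$$\eta^T\dot G\le-\frac{\mu\|\dot x\|^2}{\bar\alpha}+CR^q(1+\Delta).$$

By (9), every gain is at least $\bar\alpha/2$. Hence $\|\dot x\|\ge\bar\alpha/2$ whenever $g\ne0$, and so $V\|\dot x\|^2\ge\bar\alpha^2\|g\|_1/4$. Lemma 2 now yields

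$$\frac3\mu\frac d{dt}V^2\preceq-\frac32\bar\alpha\|g\|_1+CR^q(1+\Delta)V.\tag{10}$$

We turn to $\Phi$. The gradient of $\mathcal L$ in $z$ is $(g,-s)$. Integrating it along a segment shows that, for fixed $\|y\|,\|y'\|\le R$, the difference $\mathcal L(y',t)-\mathcal L(y,t)$ is Lipschitz in $t$ with constant $\kappa R^q\|y-y'\|$. Since $z^*$ is Lipschitz, $\Phi$ is locally Lipschitz along the solution, and a.e.

$$\dot\Phi\le-g^T\dot x+s^T\dot\zeta-(s^*)^T\dot\zeta^*+\kappa R^q\|e\|.$$

The third term vanishes a.e., because $\zeta_j^*=0$ wherever $s_j^*\ne0$. Also, $\|e\|\le R\min\{\|e\|,1\}\le RV/c$ by Theorem 1. Using (7), we get

$$\dot\Phi\le\bar\alpha\|g\|_1-\frac{\bar\alpha}2\|v\|_1+CR^{q+1}V.\tag{11}$$

Adding (10) and (11) gives

$$\dot U\preceq-\Big(\frac{\bar\alpha}2-CR^q(R+\Delta)\Big)V.$$

Choose $C_1=\max\{2,4C\}$. By (9) and Theorem 1, $\dot U\preceq-\frac c4\bar\alpha\min\{\sqrt U,1\}$. Lemma 1 completes the proof, with $C_2=8/c$. ∎

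We next show that the gain law keeps $\Delta$ bounded, even before the gains are known to be bounded. For integers $k\ge\bar\alpha(0)$, let $t_k$ be the first time at which $\bar\alpha\ge k$, if there is one.

**Lemma 4:** Let $\mathcal G$ be connected. Under (5) and (6), $\bar\alpha$ increases in unit steps, and only at the end of a flagged window. Whenever $t_{k+1}$ exists, $t_{k+1}-t_k\ge k^{-p}$. Moreover, on $[0,\bar t)$,

$$\bar\alpha(t)-\min_i\alpha_i(t)\le\Delta:=\max\{\bar\alpha(0),4n\}+4n-\min_i\alpha_i(0).\tag{12}$$

*Proof:* All gains are nondecreasing. By (6), $\bar\alpha$ can leave the value $k$ only when an agent with gain $k$ ends a flagged window, and it then becomes $k+1$. Throughout that window $\alpha_i=\hat\alpha_i=\bar\alpha=k$, so its length is exactly $k^{-p}$. This proves the first claims.

If an agent has gain at least $k$, the clocks of its neighbors run at rate at least $k^p$. Within time $k^{-p}$, each neighbor therefore ticks and has gain at least $k$. By connectivity, all gains are at least $k$ from time $t_k+nk^{-p}$ on.

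Let $k\ge k_0:=\max\{\bar\alpha(0),4n\}$. If $t_{k+4n}$ exists, then, since $p\le2$,

$$t_{k+4n}-t_k\ge4n(2k)^{-p}\ge nk^{-p}.$$

Consequently, all gains are at least $\bar\alpha-4n$ whenever $\bar\alpha\ge k_0+4n$. When $\bar\alpha<k_0+4n$, (12) follows from the monotonicity of the gains. ∎

We can now state the main result.

**Theorem 2:** Let Assumptions 1–4 hold. Let $p=2$ or, more generally, let $p\le2$ satisfy $(2-p)(q+1)<1$. For any $z(0)\in\mathcal Z$ and any integers $\alpha_i(0)\ge2$, every maximal solution of (4)–(6) is defined on $[0,\infty)$ and has the following properties.

1. *Bounded gains.* The gains change finitely many times. If $p<2$, they are bounded by a polynomial in $\|z(0)\|+\bar\alpha(0)$, whose degree depends only on $p$ and $q$.
2. *Exact tracking.* There is $T<\infty$ such that $z(t)=z^*(t)$ for all $t\ge T$.
3. *Prescribed total error time.* The set $\mathcal O=\{t:z(t)\ne z^*(t)\}$ has Lebesgue measure at most
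$$T_{\max}=\frac1{p-1}\sum_{i=1}^n\big(\alpha_i(0)-1\big)^{1-p}.$$
4. *Fixed-time convergence.* If the initial gains are all equal and at least
$$\alpha_*=C_1(2+2R_*)^q(2+2R_*+4n),$$
then $z(t)=z^*(t)$ for all $t\ge T_{\max}$, whatever $z(0)\in\mathcal Z$ is.

*Proof:* We work on $[0,\bar t)$, with $\Delta$ as in (12). In this proof, constants other than $C_1$ and $C_2$ may also depend on $p$.

*Step 1: the measure of $\mathcal O$.* At each $t\in\mathcal O$ some component of $h$ is nonzero, so $t$ lies in a flagged window of some agent. A window during which agent $i$ has gain $k$ lasts at most $k^{-p}$. By (6), the agent has at most one flagged window for each value of $k$. Therefore

$$|\mathcal O|\le\sum_{i=1}^n\sum_{k\ge\alpha_i(0)}k^{-p}\le T_{\max}.$$

*Step 2: the state grows more slowly than the gains.* Put $\omega(K)=\sum_{k=1}^Kk^{1-p}$. During a window in which an agent has gain $k$, we have $\bar\alpha\le k+\Delta\le(1+\Delta)k$. The covering in Step 1 thus gives

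$$\int_{\mathcal O\cap[0,t]}\bar\alpha\,dt'\le n(1+\Delta)\,\omega(\bar\alpha(t)).$$

Let $t_0$ be the last time in $[0,t]$ at which $z=z^*$, or $t_0=0$ if there is none. Then $\|z(t_0)\|\le\max\{R_*,\|z(0)\|\}$ and $(t_0,t]\subset\mathcal O$. Set $B=\|z(0)\|+\bar\alpha(0)$. Since $\|\dot z\|\le\sqrt{n+m}\,\bar\alpha$ and $\Delta\le CB$,

$$R(t)+\Delta\le CB\,\omega(\bar\alpha(t)).$$

We have $\omega(K)\le CK^{2-p}$ if $p<2$, and $\omega(K)\le1+\log K$ if $p=2$. By the condition on $p$, there is $\gamma=\gamma(p,q)<1$ with $\omega(K)^{q+1}\le CK^\gamma$. Hence

$$C_1R^q(R+\Delta)\le C_3B^{q+1}\bar\alpha^{\,\gamma}.$$

It follows that (9) holds at every time at which

$$\bar\alpha\ge K_0:=\max\Big\{\bar\alpha(0),\ \big\lceil(C_3B^{q+1})^{1/(1-\gamma)}\big\rceil\Big\}.$$

*Step 3: the gains are bounded.* Suppose that $\bar\alpha$ reaches $K_0$, since otherwise there is nothing to prove. Lemma 3 then applies on $[t_{K_0},\bar t)$. At $t_{K_0}$, Assumption 3 and (9) give $V\le CR^{q+1}\le CK_0$ and $\|e\|\le R\le K_0$. Theorem 1 yields $U(t_{K_0})\le C_4K_0^2$.

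Let $K_1>K_0$ be the least integer such that

$$\sum_{k=K_0}^{K_1-1}k^{1-p}\ge C_2(1+C_4K_0^2).$$

It exists because $p\le2$. If $p<2$, comparison with an integral gives $K_1\le CK_0^{2/(2-p)}$.

Suppose that $\bar\alpha$ reaches $K_1$. By Lemma 4, the integral of $\bar\alpha$ over $[t_{K_0},t_{K_1}]$ is at least the sum above. Lemma 3 then gives $U=0$, and hence $z=z^*$, on $[t_{K_1},\bar t)$. From then on, only the $n$ windows already in progress can be flagged. Thus $\bar\alpha\le K_1+n$ in all cases. This proves that $\bar t=\infty$, together with statements 1 and 3.

*Step 4: exact tracking.* Each flagged window has finite length and increases an integer gain. There are therefore finitely many flagged windows. They cover $\mathcal O$, so $\mathcal O$ is bounded, which is statement 2.

*Step 5: fixed-time convergence.* If the initial gains are equal and at least $\alpha_*\ge4n$, then $\Delta=4n$. Hence (9) holds whenever $\|z\|\le R_*+1$.

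Suppose that $z(t_0)=z^*(t_0)$. By continuity, Lemma 3 applies on a right neighborhood of $t_0$, so $U$ remains zero there. Since $\{t:z(t)=z^*(t)\}$ is closed, it contains $[t_0,\infty)$. Thus $\mathcal O$ is empty or an interval $[0,T)$, and $T\le T_{\max}$ by Step 1. ∎

**Corollary 1:** Let Assumptions 1–4 hold, let $p=2$, and fix $\tau>0$. If agent $i$ chooses $\alpha_i(0)=1+\lceil i(i+1)/\tau\rceil$, then Problem 2 is solved and $|\mathcal O|<\tau$. This choice uses only $\tau$ and the agent's own label.

*Proof:* In Theorem 2, $T_{\max}\le\tau\sum_{i=1}^n\frac1{i(i+1)}<\tau$. ∎

**Remark 2:** Statement 3 bounds the total duration of the errors and not the time of the last one. Some threshold in statement 4 is unavoidable for this protocol. The data can remain constant for an arbitrarily long time and then move the optimizer faster than the current gains allow.

### B. Choice of a constant gain

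When bounds on the data are known, the clocks can be dropped.

**Proposition 1:** Let Assumptions 2–4 hold. For every $r>0$ there are $\alpha_r$ and $T_r$ such that the following holds. With a common constant gain $\alpha\ge\alpha_r$, every solution of (4) with $z(0)\in\mathcal Z$ and $\|z(0)\|\le r$ satisfies $z(t)=z^*(t)$ for $t\ge T_r/\alpha$.

*Proof:* By Assumption 3 and Theorem 1, $U(0)\le\bar U$ for some $\bar U$ depending on $r$, and there is $\bar R$ such that $U\le\bar U$ implies $R\le\bar R$. Take $\alpha_r=C_1(\bar R+1)^{q+1}$. As long as $R\le\bar R+1$, Lemma 3 applies with $\Delta=0$ and gives $U\le\bar U$, so $R\le\bar R$. Since $R$ is continuous, this holds for all time. Lemma 3 then gives the claim with $T_r=C_2(1+\bar U)$. ∎

For a class of problems that contains (1), one explicit gain works for all initial states in $\mathcal Z$.

**Theorem 3:** Let Assumption 2 hold with $s=Ax-b(t)$, where $A$ is constant and $\|A^Ty\|\ge\sigma\|y\|$ for some $\sigma>0$ and all $y$. Suppose that $\nabla_xf$ is globally $L$-Lipschitz in $x$ and $\kappa_\varphi$-Lipschitz in $t$, and that $b$ is $\kappa_b$-Lipschitz. For $\epsilon>0$, let all agents use the same constant gain

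$$\alpha\ge\frac{\chi\kappa_\varphi+\chi^2(\kappa_b+\epsilon)}{\mu},\qquad\chi=\max\Big\{1,\frac{2(L+\|A\|_1)}\sigma\Big\}.\tag{13}$$

Then every solution of (4) with $z(0)\in\mathcal Z$ satisfies $z(t)=z^*(t)$ for all $t\ge V(z(0),0)/\epsilon$.

*Proof:* Strong convexity and the rank condition give a unique KKT point, and $V=0$ exactly there. Put $F(t)=\nabla_xf(x(t),t)$, $X=\|\dot x\|$ and $Y=\|\dot\zeta\|$. Difference quotients give $\|\dot F\|\le LX+\kappa_\varphi$ and $\dot x^T\dot F\ge\mu X^2-\kappa_\varphi X$ a.e. The terms containing $A$ cancel in $\dot z^T\dot G$, so

$$\alpha\,\eta^T\dot G=-\dot z^T\dot G\le-\mu X^2+\kappa_\varphi X+\kappa_bY.\tag{14}$$

We now bound the dual velocity by the primal one. If $g_i\ne0$, then $|\dot x_i|=\alpha$, and so $|(A^T\dot\zeta)_i|\le\|A\|_1|\dot x_i|$. On the set where $g_i=0$, we have $\dot g_i=0$ a.e., which means $(A^T\dot\zeta)_i=\dot F_i$. In both cases $|(A^T\dot\zeta)_i|\le\|A\|_1|\dot x_i|+|\dot F_i|$. Therefore, a.e.,

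$$\sigma Y\le(L+\|A\|_1)X+\kappa_\varphi.\tag{15}$$

Suppose that $V>0$. Some component of $\dot z$ has modulus $\alpha$, so $\max\{X,Y\}\ge\alpha$. Since $L\ge\mu$, (13) implies $\kappa_\varphi\le\sigma\alpha/2$. If $Y\ge\alpha$, then (15) gives $Y\le\chi X$. If $Y<\alpha$, then $X\ge\alpha>Y$. In both cases $\max\{\alpha,Y\}\le\chi X$. By (13) and (14),

$$\alpha\,\eta^T\dot G\le-X(\mu X-\kappa_\varphi-\chi\kappa_b)\le-X\chi\epsilon\le-\alpha\epsilon.$$

On the set where $V=0$, we have $g=0$, and for each $j$ either $s_j=0$ or $\zeta_j=0$. Hence $\eta^T\dot G=0$ a.e. on that set.

By Lemma 2, $V$ is nonincreasing, and $V(t)>0$ implies $V(t)\le V(0)-\epsilon t$. The claim follows. ∎

If $\zeta(0)=0$, then $V(z(0),0)=\|h(z(0),0)\|_1$. Theorem 3 then gives the settling bound of [1, Theorem 4] with 1-hop information. It requires neither $Q\succ A^TA$ nor bounded signals, and (13) contains neither $n$ nor $m$.

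## VI. Analytical Examples

The following two examples show how far the conditions above could be relaxed.

**Example 2 (Size of the gain):** Let $n=m=1$ and $0<\sigma\le\mu$. Minimize $\frac\mu2x^2+\varphi(t)x$ subject to $\sigma x\ge b(t)$, where $\varphi=\kappa_\varphi(2+\sin t)$ and $b=\kappa_b(2+\sin t)$. The optimal multiplier is $\zeta^*=\varphi/\sigma+\mu b/\sigma^2$. Any protocol that solves Problem 2 with $|\dot\zeta|\le\alpha$ therefore needs

$$\alpha\ge\frac{\kappa_\varphi}\sigma+\frac{\mu\kappa_b}{\sigma^2}.$$

Here $\chi\le4\mu/\sigma$. As $\epsilon\to0$, the threshold (13) is thus within a factor 16 of the necessary speed on this family.

**Example 3 (Dependent active constraints):** The link between linear independence and uniqueness of multipliers [15] shows that the independence condition cannot simply be deleted. Consider a strictly feasible instance of (1) with $Q\succ0$ and constant data $\varphi_0,b_0$. Suppose that the rows of $A$ active at the optimizer $x_0$ are dependent.

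Let $u$ be the indicator vector of the active set, and take $\varphi=\varphi_0+\nu A^Tu$ with $\nu>0$ small. Then $x_0$ remains optimal, with a multiplier $\bar\zeta$ that is positive on the active set. Choose $y\ne0$ supported on that set, with $A^Ty=0$, $\|y\|\le1$ and $\bar\zeta\pm y\ge0$. Both vectors $\zeta^\pm=\bar\zeta\pm y$ are multipliers for $x_0$.

Now let $b(t)=b_0+\nu y\sin t$, which keeps the problem feasible for small $\nu$. For any KKT point $(x,\zeta)$ at time $t$, stationarity and complementarity give

$$\nu\sin t\ \,y^T(\zeta-\zeta^\pm)\ge(x-x_0)^TQ(x-x_0)\ge0.$$

Thus $y^T(\zeta-\bar\zeta)\ge\|y\|^2$ when $\sin t>0$, and $y^T(\zeta-\bar\zeta)\le-\|y\|^2$ when $\sin t<0$. Every choice of multiplier is discontinuous at every positive multiple of $\pi$. After this arbitrarily small perturbation, no protocol with continuous $z(t)$ can solve Problem 2.

## VII. Conclusions and Future Work

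We have shown that the signed primal-dual flow, with a local integer gain law, tracks the solution of a graph-structured strongly convex program exactly after a finite time. The result holds under polynomial Lipschitz bounds on the data, boundedness of the optimal trajectory, and uniform linear independence along it. The protocol uses only 1-hop information, needs no problem constant, and meets a prescribed bound on the total time of inexact tracking.

The analysis is in ideal continuous time, and the gain law tests whether a residual is exactly zero. Sampling, noise and delays would call for a tolerance in this test, and we have not analyzed them. For $p=2$ the final gain is finite but may be exponentially large in the initial error. The polynomial bound requires $p<2$, and hence an upper bound on $q$. A polynomial bound without that knowledge, and feasibility during the transient, are left for future work.

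## References

[1] M. Santilli, A. Furchì, G. Oliva, and A. Gasparri, "A finite-time protocol for distributed time-varying optimization over a graph," *IEEE Trans. Control Netw. Syst.*, 2023, doi: 10.1109/TCNS.2023.3272220.

[2] S. Sun, J. Xu, and W. Ren, "Distributed continuous-time algorithms for time-varying constrained convex optimization," *IEEE Trans. Autom. Control*, vol. 68, pp. 3931–3946, 2023.

[3] L. Jiang, Z.-G. Wu, and L. Wang, "Distributed adaptive time-varying optimization with global asymptotic convergence," *IEEE Trans. Autom. Control*, vol. 70, pp. 2667–2674, 2025.

[4] S. Z. Yong and T. Pati, "Distributed proximal parameterized optimization with applications to safe distributed control," arXiv:2612.15790, 2026.

[5] L. Bai, C. Sun, Z. Feng, and G. Hu, "Distributed continuous-time resource allocation with time-varying resources under quadratic cost functions," in *Proc. IEEE Conf. Decision and Control*, 2018, pp. 823–828.

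[6] X. Shi, G. Wen, and X. Yu, "Finite-time convergent algorithms for time-varying distributed optimization," *IEEE Control Syst. Lett.*, vol. 7, 2023.

[7] X. Tan, C. Liu, K. H. Johansson, and D. V. Dimarogonas, "A continuous-time violation-free multiagent optimization algorithm and its applications to safe distributed control," *IEEE Trans. Autom. Control*, vol. 70, no. 8, 2025.

[8] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, pp. 1993–2000, 2006.

[9] Y. Miyaoka, K. Urata, and M. Inoue, "Sign primal-dual gradient dynamics for supply-demand coordination under binary human feedback," arXiv:2611.20798, 2026.

[10] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[11] D. Feijer and F. Paganini, "Stability of primal-dual gradient dynamics and applications to network optimization," *Automatica*, vol. 46, no. 12, pp. 1974–1981, 2010.

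[12] G. Di Pillo and L. Grippo, "A new class of augmented Lagrangians in nonlinear programming," *SIAM J. Control Optim.*, vol. 17, 1979.

[13] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[14] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[15] G. Wachsmuth, "On LICQ and the uniqueness of Lagrange multipliers," *Oper. Res. Lett.*, vol. 41, 2013.
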